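\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Acal}{\mathcal A}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\arccot}{arccot}
\DeclareMathOperator{\artanh}{artanh}

\title[Largest Small Polygons in the Hyperbolic Plane]
{Right Angles and Largest Small Polygons in the Hyperbolic Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study when the regular \(n\)-gon has the largest area among convex
hyperbolic \(n\)-gons of the same diameter. For odd \(n\), and for
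\(n=4\), we prove that it is the unique maximiser at every diameter.

For even \(n\ge6\), the answer depends on its interior angle \(\gamma\).
It is a local maximiser if and only if \(\gamma<\pi/2\). It is the unique
global maximiser if \(\gamma\le\max\{\pi/5,\ \pi/2-1000/n^2\}\), and it is
not a global maximiser if \(\gamma\ge\pi/2-c_0/n^2\), where \(c_0>0\) is
an absolute constant. Thus, in curvature \(-1\), regular polygons of even
order become optimal at diameter \(2\log(2n/\pi)+O(n^{-2})\).

Local stability is governed by one explicit pair of eigenvalues of the
reduced Hessian. Its Euclidean limit accounts for both the degeneracy of
the square and the instability of the regular hexagon.
\end{abstract}
\maketitle

\section{Prelude}

Can a regular polygon of even order have more area than every other
polygon of the same order and diameter? In the Euclidean plane it cannot.
The square ties with a continuum of quadrilaterals, and
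Reinhardt~\cite{reinhardt} showed that the regular \(n\)-gon, which wins
for odd \(n\), loses for each even \(n\ge6\).

Graham~\cite{graham} found the optimal hexagon, and Audet et
al.~\cite{audet} the optimal octagon. Constructions for larger even orders
appear in~\cite{mossinghoff,binganemossinghoff}. Foster and
Szab\'o~\cite{fosterszabo} proved that, for even \(n\ge6\), the diameters
of a maximiser form an \((n-1)\)-cycle with a pendant edge. A recent
preprint of Trela~\cite{trela} proves uniqueness for even \(n\ge8\).

Ayala Hoffmann and L\'opez Guti\'errez~\cite{ayalalopez} studied the
problem through the reduced spectrum. This is the spectrum of the Hessian
of the Lagrangian on the variations that preserve the diameters and are
orthogonal to rigid motions. Besides certifying strict local maximisers
for even \(6\le n\le64\), they record two failures of stability. An
optimal quadrilateral, constrained along its diagonals, has two zero
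eigenvalues. The regular hexagon has two positive eigenvalues, which they
enclose in an interval containing \(\sqrt3/2\).

We ask what determines the signs of these two pairs. The answer appears in
the hyperbolic plane, where the angle \(\gamma\) of a regular \(n\)-gon
varies with its diameter \(D\). For every even \(n\), the reduced spectrum
contains two eigenvalues equal to
\begin{equation}\label{eq:pair}
-\tfrac12\bigl(1+\sech^2(D/2)\bigr)\sin2\gamma .
\end{equation}
As \(D\to0\), this tends to \(0\) for the square and to \(\sqrt3/2\) for
the hexagon. The square is degenerate because its angles are right, and
the hexagon is unstable because its angles are obtuse. For even \(n\ge6\),
we prove that the regular polygon is a local maximiser exactly when its
angles are acute.

Our main result, Theorem~\ref{thm:main}, shows that this criterion nearly
decides the global problem. For even \(n\ge6\), the regular polygon is the
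unique maximiser when
\[
\gamma\le\max\Bigl\{\frac\pi5,\ \frac\pi2-\frac{1000}{n^2}\Bigr\}.
\]
The diameter graph of the maximiser is then a perfect matching, in
contrast with the theorem of Foster and Szab\'o. The order \(n^{-2}\) is
sharp: in a range of acute angles of length comparable to \(n^{-2}\), the
regular polygon has positive multipliers and a negative reduced spectrum,
yet another polygon has more area. We also prove that Reinhardt's theorem
for odd \(n\) holds at every hyperbolic diameter, and that the regular
quadrilateral is always the only optimal one.

The closest hyperbolic results known to us are the isodiametric
inequality for arbitrary sets, due to Schmidt and reproved by B\"or\"oczky
and Sagmeister~\cite{boroczky}, the isoperimetric inequality for
polygons~\cite{dattagupta}, and Sagmeister's estimates for reduced
polygons~\cite{sagmeister}. We know of no earlier treatment of the
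hyperbolic area problem with both the diameter and the number of vertices
prescribed.

Several of our tools have Euclidean origins. Attaching circular segments
to the sides of a polygon goes back to Steiner, and the intersection of
discs in Lemma~\ref{lem:omega} is standard in spindle
convexity~\cite{ballpolyhedra}. The odd case follows Reinhardt's plan of
combining a perimeter bound with an isoperimetric inequality, although
here the perimeter has to be replaced by another sum over the sides.
Fourier reduction of a Hessian at a regular polygon is used, for example,
in~\cite{bogoselbucur}. The covering in Lemma~\ref{lem:cover} comes from a
well known solution of Problem~6 of the 2006 International Mathematical
Olympiad. No proof below requires a computer.

Section~\ref{sec:setting} fixes notation, and Section~\ref{sec:first}
derives estimates for an arbitrary maximiser. Section~\ref{sec:second}
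contains the local analysis. Section~\ref{sec:odd} settles quadrilaterals
and odd orders. Section~\ref{sec:global} develops the global comparison
for even orders, and Section~\ref{sec:main} states and proves the main
theorem.

\section{Small polygons and hyperbolic triangles}\label{sec:setting}

We work in the plane of curvature \(-1\), with distance \(|xy|\) and area
\(\Acal\). Fix \(n\ge3\) and \(D>0\), and put
\[
R=D/2,\qquad \alpha=\pi/n .
\]
When \(n\) is even we write \(n=2m\). Uniqueness is understood up to
isometry.

\begin{definition}
A small \(n\)-gon is a convex polygon with at most \(n\) vertices and
diameter at most \(D\). It is largest if no small \(n\)-gon has greater
area. We denote by \(P_n\) the regular \(n\)-gon of diameter \(D\), and by
\(\gamma\) its interior angle.
\end{definition}

Taking convex hulls preserves diameter, so convexity is no restriction. A
largest small \(n\)-gon exists by compactness. It has exactly \(n\)
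vertices: by strict convexity of discs, the midpoint of a side is at
distance less than \(D\) from every vertex, so a spare vertex could be
placed just outside it.

Label the vertices \(x_k\) anticlockwise, with indices modulo \(n\). Let
\(s_k=|x_kx_{k+1}|\), let \(\gamma_k\) be the angle at \(x_k\), and let
\(\Gamma\) be the mean of the \(\gamma_k\). By the Gauss--Bonnet formula,
\begin{equation}\label{eq:gb}
\Acal(P)=(n-2)\pi-n\Gamma .
\end{equation}
In particular, a largest small \(n\)-gon has \(\Gamma\le\gamma\).

Consider a triangle with apex angle \(\theta\), legs \(r\pm h\), base
\(s\) and base angles \(\beta\pm\eta\). We call \(r\) its mean leg and
\(\beta\) its mean base angle. The classical analogies of Napier and
Delambre read
\begin{equation}\label{eq:napier}
\cot\beta=\tan\frac\theta2\,\frac{\cosh r}{\cosh h},
\qquad
\sinh r\,\sin\frac\theta2=\sinh\frac s2\,\cos\eta .
\end{equation}
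For even \(n\), the first formula gives
\begin{equation}\label{eq:regular}
\cosh R=\cot\alpha\,\cot(\gamma/2).
\end{equation}
The isosceles triangle with legs \(r\) and base \(s\) has apex angle
\(\phi_r(s)\) and base angles \(\beta_r(s)\), where
\begin{equation}\label{eq:isosceles}
\sin\frac{\phi_r(s)}2=\frac{\sinh(s/2)}{\sinh r},
\qquad
\cos\beta_r(s)=\frac{\tanh(s/2)}{\tanh r}.
\end{equation}

Finally, take two triangles with the same apex angle \(\theta\) and with
legs \(R+u\pm h\) and \(R-u\mp h\). Let \(g\) be the sum of their mean
base angles. The addition formula for the cotangent and
\eqref{eq:napier} give
\begin{equation}\label{eq:bowtie}
\cot g=\frac{p^2-1+\tau^2\sinh^2u-\sinh^2h}{2p\cosh u\cosh h},
\qquad \tau=\tan\frac\theta2,\quad p=\tau\cosh R .
\end{equation}

\section{First variation and side estimates}\label{sec:first}

In this section \(P\) is a largest small \(n\)-gon. Set
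\[
B_k=\beta_D(s_k),\qquad
\omega_k=B_{k-1}+B_k-\gamma_k,\qquad
\Omega=\sum_k\omega_k=2\sum_kB_k-n\Gamma .
\]

\begin{lemma}\label{lem:sides}
For every \(k\), we have \(\omega_k\ge2|B_k-B_{k-1}|\) and
\begin{equation}\label{eq:osc}
\frac\Gamma2-\frac\Omega4\le B_k\le
\frac\Gamma2+\frac\Omega4+\frac\Omega{2n}.
\end{equation}
\end{lemma}

\begin{proof}
Move \(x_k\) alone. On an incident side of length \(s\), the normal
velocity at distance \(v\) from the fixed endpoint is
\(\sinh v/\sinh s\) times its value at \(x_k\). This factor has integral
\(\tanh(s/2)\). The negative area gradient at \(x_k\) is therefore
\[
N=\tanh(s_k/2)\,N_++\tanh(s_{k-1}/2)\,N_-\ne0,
\]
where \(N_\pm\) are the inward unit normals of the sides
\(x_kx_{k\pm1}\).

Consider the unit vectors at \(x_k\) pointing to vertices at distance
\(D\). They lie in an open half plane. A velocity having positive inner
product with all of them is feasible, so it cannot increase the area to
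first order. By Farkas' lemma, \(N\) is a nonnegative combination of these
vectors.

If \(|x_kx_j|=D\), then \(|x_{k+1}x_j|\le D\) and the law of cosines give
\(\angle x_jx_kx_{k+1}\le B_k\). Likewise
\(\angle x_jx_kx_{k-1}\le B_{k-1}\). Hence the angles \(\beta_\pm\)
between \(N\) and the two sides satisfy
\[
\beta_++\beta_-=\gamma_k,\qquad
0\le\beta_+\le B_k,\qquad 0\le\beta_-\le B_{k-1}.
\]
The components of the two summands of \(N\) orthogonal to \(N\) cancel. By
\eqref{eq:isosceles}, this says that
\(\cos B_k\cos\beta_+=\cos B_{k-1}\cos\beta_-\). Consequently
\[
\cos^2B_{k-1}\le\cos B_{k-1}\cos\beta_-
=\cos B_k\cos\beta_+\le\cos^2\frac{B_k+\beta_+}2 .
\]
Thus \(2(B_k-B_{k-1})\le B_k-\beta_+\le\omega_k\). Exchanging the two
sides proves the first assertion. Summing around the polygon gives
\(\max B_k-\min B_k\le\Omega/4\). The mean of the \(B_k\) is
\(\Gamma/2+\Omega/(2n)\), and \eqref{eq:osc} follows.
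\end{proof}

For \(r\ge R\), let \(P^r\) be obtained by attaching to each side of
\(P\), externally, the minor segment of a disc of radius \(r\). The
segments do not overlap, since each lies in the perpendicular strip over
its side. The boundary of \(P^r\) has length \(\Phi(r)\sinh r\), where
\(\Phi(r)=\sum_k\phi_r(s_k)\). Its exterior angle at \(x_k\) is
\(\beta_r(s_{k-1})+\beta_r(s_k)-\gamma_k\).

A hyperbolic domain of area \(A\) and perimeter \(L\) satisfies
\(L^2\ge4\pi A+A^2\), with equality only for a disc~\cite{osserman}.
Together with the Gauss--Bonnet formula, this yields
\begin{equation}\label{eq:iso}
\Acal(P^r)+2\pi
=\Phi(r)\cosh r+2\sum_k\beta_r(s_k)-n\Gamma
\le\sqrt{\Phi(r)^2\sinh^2r+4\pi^2}.
\end{equation}

\begin{lemma}\label{lem:omega}
We have \(\Omega\ge\Phi(D)\). If \(n\ge4\) and \(\Gamma\le\pi/2\), then
also
\[
\Omega\le\frac{8\pi}{n+\sqrt{n^2-16}}.
\]
\end{lemma}

\begin{proof}
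The set \(P^D\) is convex, because its exterior angles \(\omega_k\) are
nonnegative. Let \(K\) be the intersection of the closed discs of radius
\(D\) centred at the vertices. A circle of radius \(D\) meets a disc of
radius \(D\) with a different centre in an arc shorter than a semicircle,
if at all. Hence each of these discs contains every minor arc of radius
\(D\) joining two vertices, and \(P^D\subseteq K\).

If \(y\in K\) and \(|x_ky|=D\), then \(\angle yx_kx_{k+1}\le B_k\) and
\(\angle yx_kx_{k-1}\le B_{k-1}\). The directions at \(x_k\) satisfying
both conditions fill an angle of at most \(\omega_k\). Thus \(K\) has
perimeter at most \(\Omega\sinh D\). Perimeter is monotone under inclusion
of convex sets, so \(\Phi(D)\le\Omega\).

For the second claim put \(M=\Acal(P^D)+2\pi\). By \eqref{eq:gb},
\(M\ge n(\pi-\Gamma)\ge n\pi/2\). By \eqref{eq:iso},
\[
\Omega\le M-\Phi(D)\sinh D\le M-\sqrt{M^2-4\pi^2}
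=\frac{4\pi^2}{M+\sqrt{M^2-4\pi^2}},
\]
and the last expression decreases with \(M\).
\end{proof}

\section{Second variation and the right angle}\label{sec:second}

Let \(n=2m\ge4\). Near \(P_n\), give \(x_k\) the polar coordinates
\((R+a_k,\ 2k\alpha+b_k)\) about the centre of \(P_n\). The active
constraints are \(|x_kx_{k+m}|\le D\) for \(1\le k\le m\). Their gradients
are independent, and their common kernel is the equality space
\(\{a_{k+m}=-a_k\text{ for all }k\}\).

Put \(t=\tanh R\), and define Fourier coefficients by
\[
a_k=\frac1{\sqrt n}\sum_{j=0}^{n-1}\hat a_je^{2ijk\alpha},
\qquad
tb_k=\frac{-i}{\sqrt n}\sum_{j=0}^{n-1}\hat b_je^{2ijk\alpha}.
\]
The equality space is given by \(\hat a_j=0\) for even \(j\). The squared
hyperbolic norm of a variation is
\(\sum_j(|\hat a_j|^2+\cosh^2R\,|\hat b_j|^2)\), and reduced eigenvalues
are taken with respect to this norm.

\begin{theorem}\label{thm:hessian}
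The polygon \(P_n\) is stationary, with every multiplier equal to
\(t\sin\gamma>0\). Set \(X_j=\cos j\alpha/\cos\alpha\) and
\(Y_j=\sin j\alpha/\sin\alpha\). On the equality space, the Hessian form
\(Q\) of the Lagrangian satisfies
\begin{equation}\label{eq:hessian}
\begin{split}
-\frac{Q}{\sin\gamma}
={}&\sum_{j\ \mathrm{odd}}\Bigl[(1-X_j^2)|\hat a_j|^2
+(Y_j^2-1)|\hat b_j|^2
+\cos\gamma\,|X_j\hat a_j+Y_j\hat b_j|^2\Bigr]\\
&+(1+\cos\gamma)\sum_{j\ \mathrm{even}}Y_j^2|\hat b_j|^2 .
\end{split}
\end{equation}
Two reduced eigenvalues equal \eqref{eq:pair}. If \(\gamma<\pi/2\), the
reduced spectrum is negative and \(P_n\) is a strict local maximiser
modulo isometries. If \(\gamma>\pi/2\), it is not a local maximiser.
\end{theorem}

\begin{proof}
Write \(a_k^\pm=(a_{k+1}\pm a_k)/2\) and
\(y_k=(b_{k+1}-b_k)/\sin2\alpha\). By \eqref{eq:gb} and
\eqref{eq:napier},
\[
\Acal=-2\pi+\sum_k2\arctan e^{\sigma_k},\qquad
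e^{\sigma_k}=\tan\Bigl(\alpha+\frac{b_{k+1}-b_k}2\Bigr)
\frac{\cosh(R+a_k^+)}{\cosh a_k^-}.
\]
At \(\sigma=\log\cot(\gamma/2)\), the function \(2\arctan e^\sigma\) has
first derivative \(\sin\gamma\) and second derivative
\(-\sin\gamma\cos\gamma\). Up to terms of third order,
\[
\sigma_k-\sigma=ta_k^++y_k
+\tfrac12\bigl[(1-t^2)(a_k^+)^2-(a_k^-)^2-y_k^2\cos2\alpha\bigr],
\]
and, by the law of cosines,
\[
|x_kx_{k+m}|-D=a_k+a_{k+m}-\tfrac t4(b_{k+m}-b_k)^2 .
\]
The Lagrangian \(\Acal-t\sin\gamma\sum_{k=1}^m(|x_kx_{k+m}|-D)\)
therefore has no linear term, and
\[
\frac Q{\sin\gamma}=\sum_{k=1}^n\Bigl[(1-t^2)(a_k^+)^2-(a_k^-)^2
-y_k^2\cos2\alpha-(ta_k^++y_k)^2\cos\gamma
+\tfrac{t^2}4(b_{k+m}-b_k)^2\Bigr].
\]
Apart from a common factor \(e^{ij\alpha}\), the \(j\)-th Fourier
coefficients of \(a^+\), \(a^-\) and \(y\) are
\(\hat a_j\cos j\alpha\), \(i\hat a_j\sin j\alpha\) and
\(Y_j\hat b_j/(t\cos\alpha)\). The last term contributes
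\(|\hat b_j|^2\) for odd \(j\) and zero for even \(j\). By
\eqref{eq:regular},
\[
t^2\cos^2\alpha\,(1+\cos\gamma)=\cos2\alpha+\cos\gamma .
\]
Substitution and Parseval's identity give \eqref{eq:hessian}.

For \(j=1\) and \(j=n-1\), the block of \(Q\) is
\(-\sin\gamma\cos\gamma\,|\hat a_j\pm\hat b_j|^2\). Its eigenvalues are
\(0\) and \(-\sin\gamma\cos\gamma\,(1+\sech^2R)\), which is
\eqref{eq:pair}. The zero eigenvalues belong to the infinitesimal
translations
\[
a_k=\cos(2k\alpha-\varphi),\qquad tb_k=-\sin(2k\alpha-\varphi),
\]
and \(j=0\) gives the rotations. For all other odd \(j\) we have
\(|X_j|<1<Y_j\).

If \(\gamma<\pi/2\), it follows that \(Q\le0\), with equality only on
infinitesimal isometries. The second order sufficient condition
\cite[Thm.~12.6]{nocedalwright}, applied on a slice transverse to the
orbit of \(P_n\), gives strict local maximality. If \(\gamma>\pi/2\), then
\eqref{eq:pair} is positive and the second order necessary condition
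\cite[Thm.~12.5]{nocedalwright} fails.
\end{proof}

At a right angle the decision is made at fourth order. We carry out the
expansion uniformly in \(n\), so that it also applies to slightly acute
angles.

\begin{proposition}\label{prop:quartic}
Let \(n\ge6\) be even. If \(\gamma=\pi/2\), then \(P_n\) is not a local
maximiser. There is an absolute constant \(c_0>0\) such that \(P_n\) is
not largest when \(\pi/2-c_0/n^2\le\gamma\le\pi/2\). Any fixed
\(c_0<\pi^2/64\) has this property for all sufficiently large even \(n\).
\end{proposition}

\begin{proof}
Let \(\varepsilon>0\) be small, and assume that
\(\sigma=\log\cot(\gamma/2)\) lies in \([0,\varepsilon^2]\). All implied
constants below are absolute. Put
\[
U_k=\varepsilon\cos2k\alpha,\qquad
\rho_k=2\artanh U_k,\qquad
w_k=\cos(4k+2)\alpha .
\]
Since \(m\ge3\), the \(m\)-periodic sequence \(w_k\) has mean \(0\) and
mean square \(1/2\). Let \(P_\varepsilon\) have vertices \(x_k\) at
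distances \(R+\rho_k\) from a point \(o\), with
\[
\theta_k=\angle x_kox_{k+1}=2\alpha-\varepsilon^2w_k\sin2\alpha .
\]
Each diagonal \(x_kx_{k+m}\) passes through \(o\) and has length \(D\).

We first compute the area. Fix \(k\), and write \(U=U_k\), \(V=U_{k+1}\),
\(w=w_k\). Then \(\tau=\tan(\theta_k/2)=e^\xi\tan\alpha\) and
\(p=e^{\sigma+\xi}\), where
\[
\xi=\int_{2\alpha}^{\theta_k}\frac{dv}{\sin v}
=-\varepsilon^2w-\tfrac12\varepsilon^4w^2\cos2\alpha+O(\varepsilon^6).
\]
Apply \eqref{eq:bowtie} to the triangle \(ox_kx_{k+1}\) and the opposite
one, with \(u=(\rho_k+\rho_{k+1})/2\) and \(h=(\rho_k-\rho_{k+1})/2\). It
becomes
\[
\cot g=
\frac{(p^2-1)(1-U^2)(1-V^2)+\tau^2(U+V)^2-(U-V)^2}{2p(1-U^2V^2)} .
\]
Here \(U^2+V^2=\varepsilon^2(1+w\cos2\alpha)\), and
\[
(U+V)^2\tan^2\alpha=2\varepsilon^2(1+w)\sin^2\alpha,\qquad
(U-V)^2=2\varepsilon^2(1-w)\sin^2\alpha .
\]
In particular \(\cot g=O(\varepsilon^2)\), and
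\[
\frac\pi2-g=(\sigma+\xi)(1-\varepsilon^2-\varepsilon^2w\cos2\alpha)
+2\varepsilon^2e^{-\sigma}(\xi+w)\sin^2\alpha+O(\varepsilon^6).
\]
The mean of \(g\) over \(k\) is the mean angle of \(P_\varepsilon\), while
\(\pi/2-\gamma=\sigma+O(\sigma^3)\). Averaging and using \eqref{eq:gb},
we obtain
\begin{equation}\label{eq:gain}
\Acal(P_\varepsilon)-\Acal(P_n)
=n\varepsilon^2\Bigl(\frac{\varepsilon^2}4\cos2\alpha-\sigma
+O(\varepsilon^4)\Bigr).
\end{equation}

We next check the remaining distances. Let \(0<|j-k|\le m\), and put
\(S=|\sin(j-k)\alpha|\ge\sin\alpha\) and \(\chi=\angle x_jox_k\). Then
\[
\cosh|x_jx_{k+m}|=\cosh(D+\rho_j-\rho_k)
-2\sinh(R+\rho_j)\sinh(R-\rho_k)\sin^2(\chi/2).
\]
We have \(\sin(\chi/2)=S(1+O(\varepsilon^2))\) and
\(|\rho_j-\rho_k|\le4\varepsilon S/(1-\varepsilon^2)\). Also
\(\cosh D\ge2\cot^2\alpha-1\ge5\) by \eqref{eq:regular}. Hence
\[
\frac{\cosh|x_jx_{k+m}|}{\cosh D}
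\le1+4\varepsilon S\bigl(1+O(\varepsilon)\bigr)
-(1-\sech D)S^2\bigl(1+O(\varepsilon)\bigr).
\]
This is at most \(1\) whenever \(\varepsilon\le\varepsilon_0/n\), for a
small absolute \(\varepsilon_0>0\). It is also at most \(1\) when
\(\varepsilon=\lambda\alpha\) with \(\lambda<1/4\) fixed and \(n\) large.
In both cases the convex hull of \(P_\varepsilon\) is small.

If \(\sigma=0\), let \(\varepsilon\to0\) in \eqref{eq:gain} to obtain the
first claim. Since \(\cos2\alpha\ge1/2\), the choice
\(\varepsilon=\varepsilon_0/n\) gives a gain for all
\(0\le\sigma\le\varepsilon^2/16\), after decreasing \(\varepsilon_0\) if
necessary. This proves the second claim. The third follows by taking
\(\varepsilon=\lambda\alpha\) with \(\lambda<1/4\) and
\(\lambda^2\pi^2/4>c_0\).
\end{proof}

\section{The quadrilateral and the odd orders}\label{sec:odd}

\begin{proposition}\label{prop:four}
For every \(D>0\), the only largest small quadrilateral is \(P_4\).
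\end{proposition}

\begin{proof}
A right triangle with legs \(x,h>0\) has area
\[
f(x,h)=2\arctan\bigl(\tanh(x/2)\tanh(h/2)\bigr),
\]
which is strictly increasing and strictly concave in each variable. Hence
a triangle with base \(d\) and height \(h\) has area at most
\(2f(d/2,h)\), with equality only when the altitude bisects the base. This
includes the case of an external altitude, since
\(f(d+x,h)-f(x,h)\le f(d,h)<2f(d/2,h)\).

The heights \(h,h'\) of \(x_2,x_4\) over the line \(x_1x_3\) satisfy
\(h+h'\le D\). Therefore
\[
\Acal(P)\le2f(R,h)+2f(R,h')\le4f(R,R)=\Acal(P_4).
\]
Equality requires perpendicular diagonals of length \(D\) that bisect
each other.
\end{proof}

\begin{theorem}\label{thm:odd}
For every odd \(n\ge3\) and every \(D>0\), the only largest small
\(n\)-gon is \(P_n\).
\end{theorem}

\begin{proof}
Let \(P\) be largest, and let \(r_0>R\) be the circumradius of \(P_n\).
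Suppose that \(\Phi(r_0)<2\pi\). As \(\phi_{r_0}\) is increasing and
convex, \(P\) then has smaller perimeter than \(P_n\). Among hyperbolic
\(n\)-gons of given perimeter the regular one has the greatest area
\cite[Thm.~1]{dattagupta}, so \(\Acal(P)<\Acal(P_n)\), a contradiction.
Since \(\Phi(r)\to0\) as \(r\to\infty\), there is therefore an
\(r\ge r_0\) with \(\Phi(r)=2\pi\).

Define
\[
F_D(s)=2\beta_D(s)-\phi_D(s),\qquad
H_r(s)=2\beta_r(s)+\frac{\phi_r(s)-2\alpha}{\cosh r}.
\]
Inequality \eqref{eq:iso} and the first part of Lemma~\ref{lem:omega} give
\begin{equation}\label{eq:sandwich}
\frac1n\sum_kH_r(s_k)\le\Gamma\le\frac1n\sum_kF_D(s_k),
\end{equation}
with equality on the left only if \(P^r\) is a disc.

Put \(q=\cosh(s/2)\), and use the variable
\(y(s)=\int_0^s\sech(v/2)\,dv\). Differentiating \eqref{eq:isosceles}
yields
\[
\frac{dF_D}{dy}=-\frac{\cosh D+q^2}{\sqrt{\cosh^2D-q^2}},
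\qquad
\frac{dH_r}{dy}=-\sqrt{1-\frac{q^2}{\cosh^2r}} .
\]
Thus \(F_D\) is concave in \(y\), and \(H_r\) is strictly convex in \(y\).
Choose \(\bar s\) so that \(y(\bar s)\) is the mean of the \(y(s_k)\). By
Jensen's inequality and \eqref{eq:sandwich},
\[
H_r(\bar s)\le\Gamma\le F_D(\bar s).
\]

Let \(\bar\gamma\) and \(\bar D\) be the angle and diameter of the regular
\(n\)-gon with side \(\bar s\). From \eqref{eq:isosceles} we get
\(\partial_r\phi_r=-2\cosh r\,\partial_r\beta_r\), so
\[
\partial_rH_r(\bar s)
=\bigl(2\alpha-\phi_r(\bar s)\bigr)\frac{\sinh r}{\cosh^2r}.
\]
As a function of \(r\), the quantity \(H_r(\bar s)\) is therefore least
when \(\phi_r(\bar s)=2\alpha\), where it equals \(\bar\gamma\).

Because \(n\) is odd, two diameters issue from each vertex of this regular
polygon. They enclose the angle \(\phi_{\bar D}(\bar s)\), and each makes
the angle \(\beta_{\bar D}(\bar s)\) with the more distant incident side.
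Hence
\[
F_{\bar D}(\bar s)=\bar\gamma\le H_r(\bar s)\le\Gamma\le F_D(\bar s).
\]
Since \(F_D(\bar s)\) increases strictly with \(D\), we have
\(\bar D\le D\), and so \(\gamma\le\bar\gamma\le\Gamma\le\gamma\).
Equality in Jensen's inequality makes the sides of \(P\) equal. Equality
on the left of \eqref{eq:sandwich} places its vertices on a circle. Thus
\(P\) is regular with angle \(\gamma\).
\end{proof}

\section{Global comparison for even orders}\label{sec:global}

Let \(P\) be a small polygon with exactly \(n=2m\) vertices. The diagonals
\(x_kx_{k+m}\) and \(x_{k+1}x_{k+m+1}\) cross at a point \(o_k\). Let
\(T_k\) be the triangle \(o_kx_kx_{k+1}\), with apex \(o_k\). We call
\(T_k,T_{k+m}\) a pair. Its two triangles have a common apex angle
\(\theta_k\), and we write \(g_k\) for the sum of their mean base angles.

\begin{lemma}\label{lem:cover}
We have \(\sum_{k=1}^mg_k=m\Gamma\) and \(\sum_{k=1}^m\theta_k\le\pi\).
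\end{lemma}

\begin{proof}
The base angles of the \(T_k\) partition the angles of \(P\), which gives
the identity. Let \(L_k\) be the line directed from \(x_{k+m}\) to
\(x_k\). Then \(L_{k+m}\) is \(L_k\) reversed. A point of \(P\) on none of
these lines therefore lies to the left of \(L_k\) and to the right of
\(L_{k+1}\) for some \(k\), and so belongs to \(T_k\). Hence
\[
\Acal(P)\le\sum_{k=1}^n\Acal(T_k)=n\pi-n\Gamma-2\sum_{k=1}^m\theta_k .
\]
Comparison with \eqref{eq:gb} proves the inequality.
\end{proof}

A pair with apex angle \(\theta\) and all four legs equal to \(R\) has
\(g=G(\theta)\), where
\[
G(\theta)=2\arccot\bigl(\cosh R\,\tan(\theta/2)\bigr).
\]
The function \(G\) is an involution of \((0,\pi)\) with
\(G(2\alpha)=\gamma\). It is decreasing and strictly convex, since
\begin{equation}\label{eq:Gprime}
-G'(\theta)=\frac{\cosh R}{1+\sinh^2R\,\sin^2(\theta/2)}
=\frac{\sin G(\theta)}{\sin\theta}.
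\end{equation}
If every pair satisfied \(g\ge G(\theta)\), Lemma~\ref{lem:cover} would
give \(\Gamma\ge\gamma\). We now isolate the pairs for which this may
fail.

\begin{definition}
Consider a pair with apex angle \(\theta\) and mean legs \(r\ge r'\). With
\(\tau\) and \(p\) as in \eqref{eq:bowtie}, so that
\(p=\cot(G(\theta)/2)\), set
\[
u=\max\{r-R,0\},\qquad c=\cosh u,\qquad
\zeta=\frac{(c+1)p}{2\cosh^2R}.
\]
The pair is exceptional if \(u>0\) and \(\cot G(\theta)\le\zeta\).
\end{definition}

\begin{lemma}\label{lem:pair}
Every pair satisfies
\begin{equation}\label{eq:mix}
\cot g\le\cot G(\theta)
+\Bigl(1-\frac1c\Bigr)\bigl(\zeta-\cot G(\theta)\bigr).
\end{equation}
If the pair is not exceptional, then \(g\ge G(\theta)\), with equality
only when its four legs equal \(R\). If it is exceptional, then
\(g>(\pi-\theta)/2\).
\end{lemma}

\begin{proof}
The four legs make up two diagonals, so \(r+r'\le D\). Thus \(r\le R+u\),
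\(r'\le R-u\) and \(u<R\). By \eqref{eq:napier}, replacing the triangles
by isosceles ones with the same apex angle and legs \(R+u\) and \(R-u\)
strictly decreases \(g\), unless they are already of that form. For the
new pair, \eqref{eq:bowtie} gives the right side of \eqref{eq:mix},
because \(\cot G(\theta)=(p^2-1)/(2p)\).

This proves \eqref{eq:mix}, and the assertion about pairs with \(u=0\). If
\(u>0\) and \(\cot G(\theta)>\zeta\), then \eqref{eq:mix} gives
\(g>G(\theta)\). For an exceptional pair it gives
\(\cot g\le\zeta<\tau\), since \(c<\cosh R\).
\end{proof}

The last bound suffices for small angles. Near a right angle we use the
side estimates of Section~\ref{sec:first}. They show that the loss in
\eqref{eq:mix} is smaller than the gap between \(G\) and a suitable
tangent line.

\begin{proposition}\label{prop:tangent}
Let \(n\ge34\) be even and \(\cosh R\ge\cot\alpha\). Let \(P\) be a
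largest small \(n\)-gon with
\[
\frac\pi5\le\Gamma\le\frac\pi2-\frac{1000}{n^2},
\]
and let \(\ell\) be the tangent line to \(G\) at the point
\((G(\Gamma),\Gamma)\). Then every exceptional pair of \(P\) satisfies
\(g>\ell(\theta)\).
\end{proposition}

\begin{proof}
Put \(\nu=1/\sinh^2R\). Since
\(\sinh^2R\ge\cot^2\alpha-1>n^2/\pi^2-2\), we have \(\nu<11/n^2<0.01\).
Fix an exceptional pair and write \(G\) for \(G(\theta)\).

\emph{The sides.} Lemma~\ref{lem:omega} gives \(\Omega<12.8/n\). By
\eqref{eq:osc}, for every \(k\),
\begin{equation}\label{eq:B}
\frac\Gamma2-\frac{3.2}n\le B_k\le\frac\Gamma2+\frac{3.4}n
\le\frac\pi4-\frac{500}{n^2}+\frac{3.4}n<0.792 .
\end{equation}
As \(\cos0.792>0.702\) and \(\tanh D>0.999\), formula
\eqref{eq:isosceles} gives \(\tanh(s_k/2)>0.7\). It also gives
\(\tanh(s_k/2)<\cos B_k\). Hence
\[
0.98<\sinh(s_k/2)<\cot B_k .
\]
Moreover \(\gamma_k\le B_{k-1}+B_k\), so the half difference \(\eta\) of
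the base angles of any \(T_k\) satisfies \(|\eta|<0.792\). Apply the
second formula of \eqref{eq:napier} to the two triangles of the pair.
Since \(r=R+u\) and \(r'\le R-u\),
\begin{equation}\label{eq:legs}
\sinh(R-u)\sin\frac\theta2>0.68,\qquad
\sinh(R+u)\sin\frac\theta2<\cot\Bigl(\frac\Gamma2-\frac{3.2}n\Bigr).
\end{equation}

\emph{The position of the pair.} We have
\(\sinh(R-u)\le e^{-u}\sinh R\), so the first inequality in
\eqref{eq:legs} gives \(p>0.68\,e^u\). The condition \(\cot G\le\zeta\)
reads
\[
1-p^{-2}\le\frac{c+1}{\cosh^2R}.
\]
The right side is below \(0.11\), because \(c<\cosh R\) and
\(\cosh R>10\). Thus \(p<1.1\), \(e^u<1.62\) and \(c<1.2\). It follows
that
\[
\tau^2<1.21\nu,\qquad \zeta<1.21\nu<14/n^2<0.013 .
\]
Set \(y=\zeta-\cot G\) and \(z=G-\Gamma\). From \(p>0.68\) we get
\(0\le y<0.41\), and on this interval \(\arctan y\ge0.94y\). Therefore
\begin{equation}\label{eq:z}
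z=\frac\pi2-\Gamma+\arctan(y-\zeta)
\ge0.94y+\frac{986}{n^2}>\frac{60\sqrt y}n .
\end{equation}

\emph{The loss.} Let \(b=\Gamma/2-3.4/n\in(0,\pi/4)\). Using
\(\sinh(R+u)\ge e^u\sinh R\) and \eqref{eq:legs}, we find
\[
e^up\le\sqrt{(1+\nu)(1+\tau^2)}\,\sinh(R+u)\sin\frac\theta2
<e^{1.11\nu}\cot\Bigl(b+\frac{0.2}n\Bigr)<\cot b .
\]
The last step holds because \((\log\cot)'\le-2\) and \(1.11\nu<0.4/n\).
Thus \(e^u<\cot b\,\tan(G/2)\), which gives
\(c\le(1-\cos G\cos2b)/(\sin G\sin2b)\). Since \(\cos G\le\zeta<0.013\),
\[
1-\frac1c\le\frac{1-\cos(G-2b)}{1-\cos G\cos2b}
\le\frac{(z+6.8/n)^2}{1.97}.
\]
The function \(\arccot\) is decreasing and \(1\)-Lipschitz. Hence
\eqref{eq:mix} and \eqref{eq:z} yield
\begin{equation}\label{eq:loss}
G-g\le\Bigl(1-\frac1c\Bigr)y
\le\frac{z^2}{1.97}\Bigl(\sqrt{0.41}+\frac{6.8}{60}\Bigr)^2<0.29\,z^2 .
\end{equation}

\emph{The gap.} Because the function \(G\) is an involution, \(\ell\) has
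slope \(1/G'(\Gamma)\), and
\(\theta-G(\Gamma)=\int_\Gamma^{G}G'(v)\,dv\). By \eqref{eq:Gprime},
\[
G-\ell(\theta)=\int_\Gamma^G\Bigl(1-\frac{G'(v)}{G'(\Gamma)}\Bigr)dv
=\int_\Gamma^G
\frac{\sin^2(v/2)-\sin^2(\Gamma/2)}{\nu+\sin^2(v/2)}\,dv .
\]
As \(\nu<0.11\sin^2(\pi/10)\), the denominator is at most
\(1.11\sin^2(v/2)\). Integrating, and then using the concavity of the
sine, we obtain
\[
1.11\bigl(G-\ell(\theta)\bigr)
\ge z-2\sin\frac z2\,\frac{\sin(\Gamma/2)}{\sin(G/2)}
\ge z\Bigl(1-\frac{\sin(\Gamma/2)}{\sin(G/2)}\Bigr)
\ge\frac{z^2}2\cot\frac G2 .
\]
Since \(\cot(G/2)=p>0.68\), we conclude that \(G-\ell(\theta)>0.3\,z^2\).
Together with \eqref{eq:loss}, this proves \(g>\ell(\theta)\).
\end{proof}

\section{The main theorem and the transition window}\label{sec:main}

\begin{theorem}\label{thm:main}
Let \(P_n\) be the regular \(n\)-gon of diameter \(D>0\) in the plane of
curvature \(-1\), and let \(\gamma\) be its interior angle. Consider area
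maximisation among convex \(n\)-gons of diameter at most \(D\).
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0.4\baselineskip]
\item \emph{Odd orders and quadrilaterals:} if \(n\) is odd or \(n=4\),
then \(P_n\) is the unique maximiser.

\item \emph{Local maximality:} if \(n\ge6\) is even, then \(P_n\) is a
local maximiser if and only if \(\gamma<\pi/2\), that is,
\(\cosh(D/2)>\cot(\pi/n)\). The local maximum is then strict modulo
isometries.

\item \emph{Global maximality:} if \(n\ge6\) is even and
\[
\gamma\le\max\Bigl\{\frac\pi5,\ \frac\pi2-\frac{1000}{n^2}\Bigr\},
\]
then \(P_n\) is the unique maximiser.

\item \emph{Sharpness of the order:} there is an absolute constant
\(c_0>0\) such that \(P_n\) is not a maximiser if \(n\ge6\) is even and
\(\gamma\ge\pi/2-c_0/n^2\). Any fixed \(c_0<\pi^2/64\) is admissible for
all sufficiently large even \(n\).
\end{enumerate}
\end{theorem}

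\begin{proof}
Part (i) combines Proposition~\ref{prop:four} and Theorem~\ref{thm:odd}.
Parts (ii) and (iv) follow from Theorem~\ref{thm:hessian},
Proposition~\ref{prop:quartic} and \eqref{eq:regular}.

For (iii), let \(P\) be a largest small \(n\)-gon, with mean angle
\(\Gamma\le\gamma\). Set
\[
\Gamma_*=
\begin{cases}
\gamma,&\gamma\le\pi/5,\\
\max\{\Gamma,\pi/5\},&\gamma>\pi/5 .
\end{cases}
\]
In the second case the hypothesis gives \(1000/n^2<3\pi/10\), so
\(n\ge34\) and \(\cosh R>\cot\alpha>10\). In both cases
\(\Gamma\le\Gamma_*\le\gamma\), and hence
\(\theta_*=G(\Gamma_*)\ge2\alpha\). Let \(\ell\) be the tangent line to
\(G\) at \((\theta_*,\Gamma_*)\).

We claim that every exceptional pair satisfies \(g>\ell(\theta)\). If
\(\Gamma_*>\pi/5\), this is Proposition~\ref{prop:tangent}. Otherwise
\(\theta_*<\pi/2\), since either \(\theta_*=2\alpha\) or
\(\tan(\theta_*/2)=\cot(\pi/10)/\cosh R<1\). By \eqref{eq:Gprime},
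\[
\ell(0)=\Gamma_*+\frac{\theta_*}{\sin\theta_*}\sin\Gamma_*
\le\frac\pi5+\frac\pi2\sin\frac\pi5<\frac\pi2 .
\]
Convexity gives \(\ell(\pi)\le\lim_{\theta\to\pi}G(\theta)=0\). Thus
\(\ell(\theta)<(\pi-\theta)/2\) on \((0,\pi)\), and the claim follows from
Lemma~\ref{lem:pair}.

Every other pair satisfies \(g\ge G(\theta)\ge\ell(\theta)\). Since
\(\ell\) is affine and decreasing, Lemma~\ref{lem:cover} gives
\[
\Gamma=\frac1m\sum_{k=1}^mg_k
\ge\ell\Bigl(\frac1m\sum_{k=1}^m\theta_k\Bigr)
\ge\ell(2\alpha)\ge\ell(\theta_*)=\Gamma_*\ge\Gamma .
\]
Equality holds throughout. Hence no pair is exceptional, every
\(\theta_k\) equals \(\theta_*=2\alpha\), and every leg equals \(R\). The
diagonals \(x_kx_{k+m}\) have length \(D\), share their midpoint and are
equally spaced. Therefore \(P=P_n\).
\end{proof}

By \eqref{eq:regular}, the bounds in (iii) and (iv) both correspond to
\[
D=2\log\frac{2n}\pi+O(n^{-2})\qquad(n\to\infty).
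\]
Beyond this window, the diameter graph of the largest small polygon of
even order consists of \(n/2\) disjoint edges.

\begin{remark}
For even \(n\ge6\) and \(\pi/2-c_0/n^2\le\gamma<\pi/2\), the polygon
\(P_n\) has independent constraint gradients, positive multipliers and a
negative reduced spectrum. It thus meets the hyperbolic counterparts of
the stability conditions verified in~\cite{ayalalopez}, without being
largest.
\end{remark}

\begin{remark}
The constants \(1000\) and \(\pi/5\) have not been optimised.
Theorem~\ref{thm:main} does not decide global maximality between the
bounds in (iii) and (iv), and it does not identify the maximiser when
\(P_n\) is not optimal.
\end{remark}

\end{document}
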